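# A Plant-Independent Robustness Margin for Derivative-free LQR with Chosen Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for the linear quadratic regulator (LQR) tolerate small errors in the cost evaluations, but the known tolerances vanish as the plant becomes ill-conditioned. We show that this loss is avoidable when the method can choose the initial state. We consider a noise-free plant with $n$ states, $m$ inputs and positive definite weights, for which a stabilizing gain and a conditioning bound $\kappa$ are known. Each query returns one cost value with an adversarial relative error. If this error is at most $c\sqrt\epsilon/(n+m)^8$, with $c$ a universal constant, a deterministic method finds a gain that is optimal within a factor $1+\epsilon$ from every initial state. The method applies only stabilizing gains, and its number of queries is polynomial in $n$, $m$, $\log\kappa$ and $\log(1/\epsilon)$. A lower bound shows that the order $\sqrt\epsilon$ is optimal, and that a polynomial loss in the dimension is unavoidable with polynomially many queries.

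## I. INTRODUCTION

Reinforcement learning seeks good controllers by experimenting on a system whose model is unknown. The LQR problem is the standard setting in which to ask what such experiments can achieve [1]. Derivative-free methods use particularly little information: they apply a feedback gain, record the resulting cost, and never observe the state trajectory.

The convergence of these methods is well studied. Global guarantees were obtained in [2], and the sample complexity of one-point and two-point estimators was improved in [3]. In [4], the number of two-point evaluations was shown to be logarithmic in the accuracy. Estimators based on randomized inputs were studied in [5], and high-probability guarantees were given in [6]. All of these bounds grow polynomially with parameters of the plant, such as the initial cost and the inverse of the smallest cost weight.

Measured costs are never exact, and their errors need not average out. Robustness to small disturbances has been established for policy iteration [7], gradient flows [8] and gradient descent [9]. Li, Kounatidis, Jiang and Malikopoulos [10] addressed derivative-free methods. They proved convergence to accuracy $\epsilon$ under gradient perturbations of order $\sqrt\epsilon$, which in their scheme correspond to cost errors of order $\epsilon$. Estimators with vanishing bias were treated in [11]. The tolerance in [10] depends on smoothness and gradient-dominance constants of the unknown plant, and it can be arbitrarily small even with two states. Convex optimization behaves differently: polynomially many queries suffice at an additive error level that depends only on the accuracy and the dimension [12], [13]. It is therefore natural to ask whether one measurement accuracy suffices for all LQR problems of a given size. The convex results do not answer this, because the LQR cost is nonconvex and a poorly chosen query destabilizes the plant.

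This paper gives a positive answer for methods that choose the initial state. The contributions are as follows.

a) Under Assumptions 1 and 2 below, we construct a method that tolerates adversarial relative errors of size $\sqrt\epsilon/\mathrm{poly}(n,m)$ on every plant and queries only stabilizing gains. Conditioning enters the number of queries only through its logarithm. We know of no earlier guarantee with these properties.

b) We prove two facts about the LQR cost whose constants, after a change of state coordinates, depend only on the dimension. For gain changes along one input direction, the Gauss–Newton matrix defines an ellipsoid of stabilizing gains. Moreover, on each regularized version of this ellipsoid, either the gradient is large or the Hessian is close to the Gauss–Newton matrix.

c) For even $m=n$ and small $\epsilon$, we show that no method with $T$ queries tolerates errors beyond order $\sqrt\epsilon\min\{1,\sqrt{\log(8T)/n}\}$.

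Section II states the problem and the method. Section III contains the analysis, Section IV works out an example, and Section V concludes.

**Notation:** $|x|$ is the Euclidean norm and $|x|_Z=(x^\top Zx)^{1/2}$. We write $\|\cdot\|$ for the operator norm or the $\ell^2$ norm of a sequence, $\|\cdot\|_1$ for the $\ell^1$ norm, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, and $*$ for convolution. The relation $X\approx_\xi Z$ means $(1-\xi)Z\preceq X\preceq(1+\xi)Z$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## II. PROBLEM FORMULATION

This section describes the control problem, the measurements and the algorithm.

### A. LQR Formulation

Let $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+Bu_t. \tag{1}$$
The cost of the policy $u_t=-Kx_t$ from $x_0$ is
$$\mathcal J(K;x_0)=\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big). \tag{2}$$
The matrices $A,B,Q,R$ are unknown. Let $\mathcal K_{st}$ be the set of gains for which $A_K=A-BK$ is Schur stable. On this set $\mathcal J(K;x)=x^\top P_Kx$, where
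$$P_K=Q+K^\top RK+A_K^\top P_KA_K .$$
The average cost for an initial state with identity second moment is $\mathcal J(K)=\mathrm{Tr}(P_K)$.

**Assumption 1.** A gain $K_0\in\mathcal K_{st}$ and a number $\kappa\ge2$ are known such that
$$Q\succeq\kappa^{-1}I,\quad \kappa^{-1}I\preceq R\preceq\kappa I,\quad \|B\|\le\kappa,\quad \mathcal J(K_0)\le\kappa .$$

There is then an optimal gain $K^*$, and $P^*=P_{K^*}$ satisfies $P^*\preceq P_K$ on $\mathcal K_{st}$. We seek $K$ with $P_K\preceq(1+\epsilon)P^*$. This implies $\mathcal J(K)\le(1+\epsilon)\mathcal J(K^*)$.

### B. A Derivative-free Method for Perturbed Costs

**Assumption 2.** A query is a pair $(K,x)$ chosen by the method. It returns a number $\widehat{\mathcal J}(K;x)$ with
$$|\widehat{\mathcal J}(K;x)-\mathcal J(K;x)|\le\delta\,\mathcal J(K;x), \tag{3}$$
or $+\infty$ if the cost is infinite. The errors are otherwise arbitrary and may depend on the entire history.

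**Example 1.** If every stage cost is read by a meter whose gain drifts within $[1-\delta,1+\delta]$, then (3) holds. Repeating the experiment need not reduce the error.

**Example 2.** Stopping a rollout at time $T$ omits $x_T^\top P_Kx_T$. This is a relative error that decays geometrically in $T$.

Fix $\epsilon,\alpha\in(0,1]$. The parameter $\alpha$ limits the cost of the queried gains, and one may take $\alpha=1$. With $w=2n/\alpha$, we measure progress by the increasing concave function
$$\Phi(P)=\log\det P+w\log\mathrm{Tr}P,\qquad \nabla\Phi(P)=P^{-1}+\frac{w}{\mathrm{Tr}P}I. \tag{4}$$
The remaining parameters are
$$
\begin{gathered}
N=m+9n/\alpha,\qquad \Lambda=10N\kappa^{10},\qquad \eta=1/(200N),\\
\gamma_0=10^{-4}N^{-7/2},\qquad \gamma_1=\tfrac1{10}\sqrt{\epsilon/N},\qquad \delta=c\sqrt\epsilon\,N^{-8},
\end{gathered}\tag{5}
$$
where $c>0$ is a small universal constant. Smaller errors also satisfy (3) with this $\delta$.

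Given $K$, a matrix $S\succ0$ and a unit vector $\zeta\in\mathbb R^m$, define for $k\in\mathbb R^n$
$$K[k]=K-\zeta k^\top S^{-1/2},\qquad \varphi(k)=\mathrm{Tr}(SP_{K[k]}). \tag{6}$$
Summing $n$ queries, one from each column of $S^{1/2}$, gives $\varphi(k)$ with relative error $\delta$.

Two elementary routines are specified in Lemmas 6 and 7. FORM recovers a positive definite matrix from approximate values of its quadratic form. ESTIMATE$(U)$ samples $\varphi$ in a small ellipsoid of the norm $|\cdot|_U$. It returns estimates $\hat g$ of $\nabla\varphi(0)$ and $\hat G$ of $\frac12\nabla^2\varphi(0)$.

> **Algorithm 1:** PROBE$(K,S,\zeta)$
>
> 1. Set $\lambda=\Lambda$ and $U=\Lambda I$.
> 2. Compute $(\hat g,\hat G)=\text{ESTIMATE}(U)$ and $\hat\gamma=|\hat g|_{U^{-1}}$.
> 3. If $\hat\gamma>\gamma_0$ or $\lambda\le1/\kappa$, return $\hat\gamma$, $\hat G$ and $K^+=K[-\eta U^{-1}\hat g]$.
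> 4. Halve $\lambda$, set $U=\hat G+\lambda I$, and go to 2.

> **Algorithm 2:** Robust derivative-free method, started at $K=K_0$
>
> 1. Apply FORM to $x\mapsto\widehat{\mathcal J}(K;x)$ to get $\hat P$. Set $S=2\nabla\Phi(\hat P)$.
> 2. Apply FORM to $z\mapsto|z|^2\,\mathrm{Tr}\,\hat G$, where $\hat G$ is returned by PROBE$(K,S,z/|z|)$, to get $\hat Z$.
> 3. Run PROBE$(K,S,\zeta_i)$ for an orthonormal eigenbasis $\zeta_1,\dots,\zeta_m$ of $\hat Z$. Keep the output with the largest $\hat\gamma$.
> 4. If $\hat\gamma\le\gamma_1$, return $K$. Otherwise set $K=K^+$ and go to 1 (a *fine step*).
>
> Whenever a call in line 2 or 3 returns $\hat\gamma>\gamma_0$, set $K=K^+$ at once and go to 1 (a *coarse step*).

**Remark 1.** The two-point schemes of [3], [10] restart the plant twice from the same random state. Assumption 2 asks for more, since the method selects that state. Corollary 2 treats the case where only the average cost is available. Gains and initial states are applied exactly, and arithmetic is exact.

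## III. MAIN RESULTS

We first study the local geometry of the cost and then use it to analyze Algorithm 2.

### A. Supporting Lemmas

Call $(K,S)$ *balanced* if
$$K\in\mathcal K_{st},\qquad \mathcal J(K)\le\kappa^2,\qquad S\succeq P_K^{-1},\qquad \mathrm{Tr}(SP_K)\le N.$$
In this subsection we fix a balanced pair and a unit vector $\zeta$, and we use $S^{-1/2}x$ as the state. Put
$$F=S^{-1/2}A_KS^{1/2},\quad P=S^{1/2}P_KS^{1/2},\quad b=S^{-1/2}B\zeta,\quad \Sigma=\sum_{t\ge0}F^t(F^t)^\top,$$
$$H=R+B^\top P_KB,\quad E=(B^\top P_KA_K-RK)S^{1/2},\quad h=\zeta^\top H\zeta,\quad e=E^\top\zeta .$$
Then
$$P\succeq I,\qquad \mathrm{Tr}P\le N,\qquad (F^t)^\top PF^t\preceq P,\qquad \|F^t\|\le\sqrt N. \tag{7}$$

Add $\zeta v_t$ to the feedback input, where $v\in\ell^2$ is a real scalar sequence. The state obeys $x_{t+1}=Fx_t+bv_t$. The stage cost is $|y_t|^2$, where
$$y_t=Cx_t+dv_t,\qquad C=\begin{bmatrix}Q^{1/2}\\-R^{1/2}K\end{bmatrix}S^{1/2},\qquad d=\begin{bmatrix}0\\R^{1/2}\zeta\end{bmatrix}.$$
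Write $y=Y_0x_0+\mathcal Wv$. For $k\in\mathbb R^n$, let $\mathcal O_kx=(k^\top F^tx)_{t\ge0}$. Define the sequence $\ell^k$ by $\ell^k_0=0$ and $\ell^k_t=k^\top F^{t-1}b$ for $t\ge1$. Summing the identity
$$|y_t|^2+|x_{t+1}|_P^2=|x_t|_P^2+2v_te^\top x_t+hv_t^2$$
gives
$$\|Y_0x+\mathcal Wv\|^2=|x|_P^2+2\langle v,\mathcal O_ex\rangle+h\|v\|^2+2\langle v,\ell^e*v\rangle. \tag{8}$$

Let $\int$ denote the normalized integral over the unit circle $|z|=1$, and let $\psi\ge0$ be the squared norm of the transfer function of $\mathcal W$. Then
$$\|\mathcal Wv\|^2=\int\psi\,\Big|\sum_tv_tz^t\Big|^2,\qquad \psi=h+2\,\mathrm{Re}\sum_t\ell_t^ez^t. \tag{9}$$
Define the symmetric matrix $G$ by
$$|k|_G^2=\|\mathcal W\mathcal O_k\|_F^2=\int\psi\,\Big|\sum_tz^t(F^t)^\top k\Big|^2, \tag{10}$$
and put $G_\lambda=G+\lambda I$. The matrix $G$ is the least-squares Gauss–Newton matrix of $\varphi$, of the kind used in iterative feedback tuning [14]. It differs in general from the matrix $h\Sigma$ behind the Gauss–Newton step of [2]. By (9),
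$$(h-2\|\ell^e\|_1)\Sigma\preceq G\preceq(h+2\|\ell^e\|_1)\Sigma. \tag{11}$$

The first lemma gives crude bounds, which are used only to start and stop the loops.

**Lemma 1.** The matrices $G$ and $(\mathrm{Tr}\Sigma)H$ lie between $\kappa^{-1}I$ and $\Lambda I$.

*Proof:* The lower bounds follow from $(\mathcal Wv)_0=dv_0$, $|d|^2\ge1/\kappa$, $H\succeq R$ and $\Sigma\succeq I$.

Since $Q\succeq\kappa^{-3}P_K$, we have $F^\top PF\preceq(1-\kappa^{-3})P$. Hence $\mathrm{Tr}\Sigma\le N\kappa^3$. Also $H\preceq2\kappa^4I$. The Cauchy–Schwarz inequality gives $|e^\top x|\le\sqrt h\,|x|_P$, and $|b|_P^2\le h$. Therefore
$$\|\ell^e\|_1\le h\sum_{t\ge0}(1-\kappa^{-3})^{t/2}\le2\kappa^3h.$$
Now (11) gives $G\preceq5\kappa^3h\Sigma\preceq\Lambda I$. $\square$

The next lemma is a form of the classical bound on an impulse response by Hankel singular values [15].

**Lemma 2.** Let $L_t=C_0F^tB_0$ for real matrices $C_0,B_0$, and let $\Gamma=(L_{i+j})_{i,j\ge0}$. Then
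$$\sum_{t\ge0}\|L_t\|\le2\sqrt n\,\|\Gamma\|_F .$$

*Proof:* The operator $\Gamma$ has rank at most $n$, so its nuclear norm is at most $\sqrt n\|\Gamma\|_F$. Place the leading left and right singular vectors of $L_{2i}$ in block $i$. This gives two orthonormal systems, so $\sum_i\|L_{2i}\|$ is at most the nuclear norm. The blocks $(i,i+1)$ give the same bound for odd indices. $\square$

We now show that $G$ defines a region of stabilizing gains, much as the Hessian of a self-concordant barrier defines a feasible ellipsoid [16]. Call $k$ *safe* if $2\sqrt N|k|_G\le1/2$.

**Lemma 3.** Let $k\in\mathbb R^n$ and $a=2\sqrt N|k|_G$.

i) $\|\ell^k\|_1\le2\sqrt n\,|k|_G$.

ii) If $k$ is safe, then $K[k]\in\mathcal K_{st}$ and $P_{K[k]}\approx_{5|k|_G}P_K$. In particular, $P_{K[k]}\preceq2P_K$.

iii) For safe $k$, $\varphi(k)=\varphi(0)+\sum_{j\ge1}\varphi_j(k)$, where $\varphi_j$ is a homogeneous polynomial of degree $j$ and $|\varphi_j(k)|\le ja^j$. With $F_r=\Sigma^{-1}F\Sigma$,
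$$\varphi_1(k)=2e^\top\Sigma k,\qquad \varphi_2(k)=|k|_G^2+\sum_{j\ge1}\ell_j^k\,\varphi_1(F_r^jk). \tag{12}$$

*Proof:* i) Define $\mathcal Cv=\sum_tF^tbv_t$. From the zero state, apply the reversed input $\tilde v=(v_{T-1},\dots,v_0,0,\dots)$. The state at time $T$ is $\sum_{t<T}F^tbv_t$. Its squared $P$-norm is the cost incurred from time $T$ on, so it is at most $\|\mathcal W\tilde v\|^2$.

Reversing a real scalar sequence preserves the modulus of its Fourier transform. Using (9) and letting $T\to\infty$, we obtain
$$|\mathcal Cv|\le|\mathcal Cv|_P\le\|\mathcal Wv\|.$$
Thus the cross Gramian [17] $X=\mathcal C\mathcal O_k$ satisfies $\|X\|_F\le|k|_G$. The Hankel matrix $\Gamma=\mathcal O_k\mathcal C=(\ell^k_{i+j+1})$ is symmetric, so
$$\|\Gamma\|_F^2=\mathrm{Tr}(\Gamma^2)=\mathrm{Tr}(X^2)\le\|X\|_F^2\le|k|_G^2.$$
Lemma 2 gives i).

ii) By i), $\|\ell^k\|_1\le a\le1/2$. Hence
$$\det\big(I-z(F+bk^\top)\big)=\det(I-zF)\Big(1-\sum_t\ell^k_tz^t\Big) \tag{13}$$
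has no zero in $|z|\le1$, and $K[k]$ is stabilizing.

Under this gain, the added input from the initial state $x$ solves $v=\mathcal O_kx+\ell^k*v$. The output is therefore $\sum_{j\ge0}Y_jx$, where $Y_j=\mathcal W(\ell^k*)^{j-1}\mathcal O_k$ for $j\ge1$. By (9),
$$\|Y_j\|_F\le a^{j-1}|k|_G=a^j/(2\sqrt N).$$
The output thus differs from $Y_0x$ by at most $2|k|_G|x|\le2|k|_G\|Y_0x\|$ in norm. Squaring and using $|k|_G\le1/12$ proves ii).

iii) We have $\varphi(k)=\|\sum_jY_j\|_F^2$, so $\varphi_j=\sum_{i=0}^j\langle Y_i,Y_{j-i}\rangle_F$. Since $\|Y_0\|_F\le\sqrt N$,
$$|\varphi_j(k)|\le a^j+(j-1)a^j/(4N)\le ja^j.$$
By (8), $\langle Y_0x,\mathcal Wv\rangle=\langle v,\mathcal O_ex\rangle$. Summing over an orthonormal basis of initial states gives
$$\langle Y_0,Y_1\rangle_F=e^\top\Sigma k,\qquad \langle Y_0,Y_2\rangle_F=\sum_j\ell_j^k\,e^\top F^j\Sigma k.$$
Since $F^j\Sigma=\Sigma F_r^j$, (12) follows. $\square$

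Cost values reveal $\varphi_2$, whereas safety is governed by $G$. The next lemma shows that the two nearly agree unless there is a useful descent direction.

**Lemma 4.** Let $\lambda\ge0$. If $|\varphi_1(k)|\le\gamma|k|_{G_\lambda}$ for all $k$, then
$$\big|\varphi_2(k)-|k|_G^2\big|\le8N^{5/2}\gamma\,|k|_{G_\lambda}^2\quad\text{for all }k.$$

*Proof:* By (12) and Lemma 3 i), it suffices to show that for all $j\ge1$,
$$|F_r^jk|\le4N^2|k|,\qquad |F_r^jk|_G\le4N^2|k|_G. \tag{14}$$

Let $\tilde F=\Sigma^{-1/2}F\Sigma^{1/2}$ and $\Theta=\tilde F^\top\tilde F$. The equation $\Sigma=I+F\Sigma F^\top$ gives $\Sigma^{-1}=I-\tilde F\tilde F^\top$. Hence
$$\tilde F^\top\Sigma^{-1}\tilde F=\Theta-\Theta^2\preceq I-\Theta.$$
It follows that
$$\sum_{s,t\ge0}\|\Sigma^{-1}F^{s+t}\|_F^2=\sum_{t\ge0}\|\Sigma^{-1/2}\tilde F^t\|_F^2\le n+\sum_{t\ge0}\mathrm{Tr}\big((\tilde F^t)^\top(I-\Theta)\tilde F^t\big)=2n,$$
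where the last sum telescopes. Lemma 2 and the definition of $\Sigma$ now give
$$\sum_{t\ge0}\|\Sigma^{-1}F^t\|\le2\sqrt2\,n,\qquad F_r^j=\sum_{t\ge0}(\Sigma^{-1}F^{t+j})(F^t)^\top. \tag{15}$$
With (7), this proves the first inequality in (14).

For the second, we use the backward representation of a stationary Markov process [18]. By the Woodbury identity,
$$M:=\Sigma-F_r^\top\Sigma F_r=(\Sigma^{-1}+F^\top F)^{-1}.$$
Since $\mathrm{Tr}(C\Sigma C^\top)=\mathrm{Tr}P\le N$, we have $C^\top C\preceq N\Sigma^{-1}$. Therefore
$$I\preceq P=C^\top C+F^\top PF\preceq NM^{-1},\qquad M^{-1}\preceq2P.$$
These inequalities give $\|M^{1/2}\|\le\sqrt N$ and $\|(F^t)^\top M^{-1/2}\|\le\sqrt{2N}$. By (15),
$$\|M^{1/2}F_r^jM^{-1/2}\|\le4nN. \tag{16}$$

The matrix $F_r$ is stable, so $\Sigma=\sum_t(F_r^t)^\top MF_r^t$. For each $j\ge0$,
$$\sum_t(F_r^tk)^\top MF_r^{t+j}k=k^\top\Sigma F_r^jk=k^\top F^j\Sigma k=\sum_tk^\top F^{t+j}(F^t)^\top k .$$
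Thus the sequences $M^{1/2}F_r^tk$ and $(F^t)^\top k$ have the same scalar autocorrelation, and (10) becomes
$$|k|_G^2=\int\psi\,\big|M^{1/2}(I-zF_r)^{-1}k\big|^2 .$$
Since $F_r^j$ commutes with $(I-zF_r)^{-1}$, (16) proves the second inequality in (14). $\square$

The following lemma turns a small gradient into a certificate of global optimality. Put
$$\nu^2=\mathrm{Tr}(H^{-1}E\Sigma E^\top).$$

**Lemma 5.**

i) If $|\varphi_1(k)|\le\gamma|k|_G$ for all $k$ and $\sqrt n\gamma\le1/4$, then $G\approx_{4\sqrt n\gamma}h\Sigma$.

ii) If $\nu^2\le1/(100n)$, then $P_K\preceq(1+3\nu^2)P^*$.

*Proof:* i) Let $\beta=\|\ell^e\|_1$. By (11) and (12),
$$|e|_G^2\le(h+2\beta)\varphi_1(e)/2\le(h+2\beta)\gamma|e|_G/2.$$
Lemma 3 i) gives $\beta\le\sqrt n\gamma(h+2\beta)$, so $\beta\le2\sqrt n\gamma h$. Now apply (11).

ii) Add $H^{-1/2}v_t$ to the feedback input, where $v\in\ell^2$ now takes values in $\mathbb R^m$. Put
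$$\bar B=S^{-1/2}BH^{-1/2},\qquad \bar E=H^{-1/2}E,\qquad \mathcal Ox=(\bar EF^tx)_{t\ge0}.$$
Let $L_0=0$, $L_t=\bar EF^{t-1}\bar B$ for $t\ge1$, and $\beta=\sum_t\|L_t\|$. Then $\|\mathcal O\|_F=\nu$. As in (8), the cost from $x$ is
$$|x|_P^2+2\langle v,\mathcal Ox\rangle+\|v\|^2+2\langle v,L*v\rangle. \tag{17}$$

For $x=0$ and finitely supported $v$, this is at most $(1+2\beta)\|v\|^2$. It is also at least the squared norm of the state reached when the input ends. Hence the map $v\mapsto\sum_tF^t\bar Bv_t$ has norm at most $\sqrt{1+2\beta}$. Composing it with $\mathcal O$ gives the Hankel matrix $(L_{i+j+1})$. By Lemma 2,
$$\beta\le2\sqrt n\,\nu\sqrt{1+2\beta}\le(1+\beta)/5,$$
so $\beta\le1/4$. Thus (17) is at least
$$|x|_P^2-2\nu|x|\|v\|+\tfrac12\|v\|^2\ge(1-2\nu^2)|x|_P^2 .$$
The optimal trajectory corresponds to some $v\in\ell^2$. Therefore $P^*\succeq(1-2\nu^2)P_K$, which implies the claim. $\square$

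It remains to specify the two measurement routines.

**Lemma 6 (FORM).** Let $Z$ be a symmetric $p\times p$ matrix with $\kappa^{-1}I\preceq Z\preceq\Lambda I$. Suppose that $z^\top Zz$ can be evaluated with relative error $\xi\le1/(8p)$. Then $O(p^2\log\Lambda)$ evaluations give a matrix $\hat Z\approx_{2p\xi}Z$.

*Proof:* Start with $V=\Lambda I$. Given $V\succeq Z$, let $a_i$ be the columns of $V^{-1/2}$. Estimate
$$a_i^\top Za_j=\tfrac14\big(|a_i+a_j|_Z^2-|a_i-a_j|_Z^2\big),\qquad i\le j,$$
from the measured values, using the value $0$ at the zero vector. Each error is at most $\xi(|a_i|_Z^2+|a_j|_Z^2)/2\le\xi$. The resulting symmetric estimate satisfies $\pm(\hat Z-Z)\preceq p\xi V$.

Replace $V$ by $\hat Z+V/8$, which lies between $Z$ and $Z+V/4$. After $j=\lceil\log_2\Lambda\rceil$ rounds,
$$V\preceq\tfrac43Z+4^{-j}\Lambda I\preceq2Z.$$
One more round gives the required $\hat Z$. $\square$

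**Lemma 7 (ESTIMATE).** There is a universal $C_1\ge1$ with the following property. Suppose that $G\preceq2U$ and $N\delta\le12^{-4}$. Then $O(n^2)$ evaluations of $\varphi$ at safe points give $\hat g$ and a symmetric $\hat G$ such that, for all $k$,
$$|\hat g^\top k-\varphi_1(k)|\le C_1N^4\delta\,|k|_U,\qquad |k^\top\hat Gk-\varphi_2(k)|\le C_1N^{5/2}\sqrt\delta\,|k|_U^2 .$$

*Proof:* At safe points $\varphi\le2N$, so every evaluation has error at most $\sigma=2N\delta$. Let $a_i$ be the columns of $U^{-1/2}$.

*Second order.* Take $k=a_i\pm a_j$ and $r=(\delta/N)^{1/4}$. Then $2\sqrt N|rk|_G\le6(N\delta)^{1/4}\le1/2$. By Lemma 3 iii), the measured value of
$$\frac{\varphi(rk)+\varphi(-rk)-2\varphi(0)}{2r^2}$$
differs from $\varphi_2(k)$ by $O(N^2r^2+\sigma/r^2)=O(N^{3/2}\sqrt\delta)$. Polarization gives $\hat G$. Passing from entries to the operator norm costs a factor $n$.

*First order.* Fix $k=a_i$, and put $D=2n+2$, $\rho=1/(6\sqrt N)$ and $F_t=F+tbk^\top$. In a suitable orthonormal basis, only the first row of $F_t$ depends on $t$. The degrees in $t$ of the rows of $I-F_t\otimes F_t$ then sum to at most $2n$. The stage cost is quadratic in $t$. By Cramer's rule for the Lyapunov equation, $\varphi(tk)$ is a ratio of polynomials of degree at most $D$, with denominator $\det(I-F_t\otimes F_t)$.

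For complex $|t|\le\rho$, Lemma 3 i) gives $|t|\,\|\ell^k\|_1<1/2$. By (13), $F_t$ is then stable and the denominator does not vanish. Thus
$$\varphi\big(s\rho k/(3D)\big)=p(s)/q(s),$$
where $q(0)=1$ and all roots of $q$ have modulus at least $3D$. The coefficients of $q$ therefore satisfy
$$\sum_{j\ge1}|q_j|\le\big(1+\tfrac1{3D}\big)^D-1<\tfrac12.$$

Measure this function at $s_l=\cos(l\pi/(8D))$, $0\le l\le8D$, obtaining values $y_l$. All these points are safe. By linear programming, find polynomials $\tilde p,\tilde q$ of degree at most $D$ with
$$\tilde q(0)=1,\qquad \sum_{j\ge1}|\tilde q_j|\le\tfrac12,\qquad |\tilde p(s_l)-y_l\tilde q(s_l)|\le2\sigma\ \text{ for all }l .$$
The pair $(p,q)$ is feasible, so a solution exists.

The polynomial $f=p\tilde q-\tilde pq$ has degree at most $2D$, and $|f(s_l)|\le6\sigma$. Bernstein's inequality bounds the derivative of $f(\cos\theta)$ by $2D\max_{[-1,1]}|f|$. Every $\theta\in[0,\pi]$ is within $\pi/(16D)$ of a node, so $\max_{[-1,1]}|f|\le12\sigma$ and $|f'(0)|\le24D\sigma$. Hence
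$$\big|(p/q-\tilde p/\tilde q)'(0)\big|=|f'(0)-f(0)(q_1+\tilde q_1)|\le36D\sigma .$$
Define $\hat g^\top a_i=(3D/\rho)(\tilde p/\tilde q)'(0)$. Its error is $O(N^{7/2}\delta)$, and combining the $n$ coordinates costs a factor $\sqrt n$. $\square$

### B. Convergence Analysis

Put $\Delta=C_1N^4\delta$. We fix the universal constant $c$ in (5) so small that
$$\Delta\le\tfrac18\min\{\gamma_0,\gamma_1\},\qquad 2C_1N^{5/2}\sqrt\delta\le\frac1{400N},\qquad N\delta\le12^{-4}. \tag{18}$$

We first show that PROBE enlarges its sampling region without leaving the safe set.

**Lemma 8.** For a balanced pair, PROBE makes $O(n^3\log\Lambda)$ queries, all at safe points, and $G\preceq2U$ holds throughout. If it returns $\hat\gamma\le\gamma_0$, then
$$\hat G\approx_{1/(40N)}h\Sigma,\qquad e^\top\Sigma e/h\le1.01(\hat\gamma+\Delta)^2. \tag{19}$$

*Proof:* We show by induction that $\frac12G_\lambda\preceq U\preceq2G_\lambda$. This holds initially by Lemma 1. Whenever it holds, Lemma 7 applies and the queries of that round are safe.

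Suppose that a round has $\hat\gamma\le\gamma_0$. Then
$$|\varphi_1(k)|\le(\hat\gamma+\Delta)|k|_U\le2\gamma_0|k|_{G_\lambda}.$$
Lemmas 4 and 7 and (18) give
$$\pm(\hat G-G)\preceq\Big(16N^{5/2}\gamma_0+\frac1{400N}\Big)G_\lambda\preceq\frac{G_\lambda}{200N}. \tag{20}$$
Since $G_\lambda\preceq2G_{\lambda/2}$, we get $\hat G+\frac\lambda2I\approx_{1/(100N)}G_{\lambda/2}$. This completes the induction. There are $O(\log\Lambda)$ rounds, each with $O(n^3)$ queries.

If the returned $\hat\gamma$ is at most $\gamma_0$, then $\lambda\le1/\kappa$, so $G_\lambda\preceq2G$ by Lemma 1. Thus $\hat G\approx_{1/(100N)}G$ by (20), and $|\varphi_1(k)|\le3\gamma_0|k|_G$. Lemma 5 i) gives $G\approx_{1/(100N)}h\Sigma$, which proves the first part of (19). Also $U\preceq4G$, so
$$2e^\top\Sigma e=\varphi_1(e)\le2(\hat\gamma+\Delta)\big(1.01\,h\,e^\top\Sigma e\big)^{1/2}.$$
This is the second part. $\square$

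The next lemma quantifies the progress of one update.

**Lemma 9.** Let $(K,S)$ be balanced, with $2\nabla\Phi(P_K)\approx_{2n\delta}S$. If PROBE returns $\hat\gamma\ge8\Delta$, then $K^+\in\mathcal K_{st}$ and
$$\Phi(P_{K^+})\le\Phi(P_K)-\frac{\hat\gamma^2}{800N}.$$

*Proof:* Let $k=-\eta U^{-1}\hat g$. Then $|k|_U=\eta\hat\gamma$ and $|k|_G\le\sqrt2\eta\hat\gamma$. The bound on $\varphi_1$ in Lemma 3 gives $\hat\gamma\le2\sqrt{2N}+\Delta\le3\sqrt N$, so $k$ is safe. Since $\sum_{j\ge2}ja^j\le6a^2$ for $a\le1/2$,
$$\varphi(k)-\varphi(0)\le-\eta\hat\gamma^2+\Delta\eta\hat\gamma+48N\eta^2\hat\gamma^2\le-\tfrac58\eta\hat\gamma^2 .$$

If $\pm X\preceq X'$ and $\pm Y\preceq Y'$, then $\mathrm{Tr}(XY)\le\mathrm{Tr}(X'Y')$. To see this, add the nonnegative traces of $(X'-X)(Y'+Y)$ and $(X'+X)(Y'-Y)$. Apply this to $X=2\nabla\Phi(P_K)-S$ and $Y=P_{K^+}-P_K$. By concavity of $\Phi$ and Lemma 3 ii),
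$$2\big(\Phi(P_{K^+})-\Phi(P_K)\big)\le\varphi(k)-\varphi(0)+10nN\delta|k|_G .$$
The last term is at most $\Delta\eta\hat\gamma\le\eta\hat\gamma^2/8$. Hence $\Phi$ decreases by at least $\eta\hat\gamma^2/4$. $\square$

The main result follows.

**Theorem 1.** There is a universal constant $c>0$ with the following property. Let $\epsilon,\alpha\in(0,1]$ and $N=m+9n/\alpha$. Suppose that Assumptions 1 and 2 hold with relative error at most
$$\delta=c\sqrt\epsilon\,N^{-8}.$$
Then, for every admissible sequence of errors:

i) Algorithm 2 returns a gain $K\in\mathcal K_{st}$ with $P_K\preceq(1+\epsilon)P^*$.

ii) Every queried gain $K'$ is stabilizing and satisfies $\mathcal J(K')\le2\kappa^\alpha\mathcal J(K_0)$.

iii) The number of queries is $O\big(N^{14}\log^2(N\kappa)\log(\kappa/\epsilon)\big)$.

*Proof:* *Stability.* We show by induction that every iterate is stabilizing and satisfies $\Phi(P_K)\le\Phi(P_{K_0})$. For such an iterate, $P_K\succeq\kappa^{-1}I$ and $P_{K_0}\preceq\kappa I$ give
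$$w\log\frac{\mathcal J(K)}{\mathcal J(K_0)}\le\log\frac{\det P_{K_0}}{\det P_K}\le2n\log\kappa .$$
Hence $\mathcal J(K)\le\kappa^\alpha\mathcal J(K_0)\le\kappa^2$.

Lemma 6 gives $\hat P\approx_{2n\delta}P_K$, and so $2\nabla\Phi(P_K)\approx_{2n\delta}S$ by (4). It follows that $S\succeq P_K^{-1}$ and $\mathrm{Tr}(SP_K)\le3(n+w)\le N$. The pair $(K,S)$ is therefore balanced.

By Lemmas 8 and 3, every gain queried in this iteration is stabilizing and costs at most $2\mathcal J(K)$. Every update has $\hat\gamma\ge8\Delta$ by (18), so Lemma 9 continues the induction. This proves ii).

*Accuracy.* Consider an iteration that reaches line 4. All its calls to PROBE returned $\hat\gamma\le\gamma_0$. By (19), line 2 evaluated the quadratic form of $Z=(\mathrm{Tr}\Sigma)H$ with relative error $1/(40N)$. Lemmas 1 and 6 give $\hat Z\approx_{1/20}Z$. Since $\hat Z^{-1}=\sum_i\zeta_i\zeta_i^\top/(\zeta_i^\top\hat Z\zeta_i)$,
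$$H^{-1}\preceq\frac{21}{19}\sum_{i=1}^m\frac{\zeta_i\zeta_i^\top}{\zeta_i^\top H\zeta_i}.$$
Let $\hat\gamma$ be the largest value in line 3. The second part of (19) gives
$$\nu^2\le2N(\hat\gamma+\Delta)^2\le\frac1{100n}.$$
By Lemma 5 ii),
$$P_K\preceq\big(1+6N(\hat\gamma+\Delta)^2\big)P^*. \tag{21}$$
If the algorithm stops, then $6N(\hat\gamma+\Delta)^2\le24N\gamma_1^2<\epsilon$.

*Number of queries.* Let $\mathcal E=\Phi(P_K)-\Phi(P^*)\ge0$. Initially $\mathcal E\le2N\log\kappa$, because $P_{K_0}\preceq\kappa^2P^*$. Each coarse step lowers $\mathcal E$ by at least $\gamma_0^2/(800N)$, so there are $O(N^9\log\kappa)$ coarse steps.

Before a fine step, (21) gives $\mathcal E\le24N^2\hat\gamma^2\le1$. Lemma 9 shows that $\mathcal E\ge\gamma_1^2/(800N)$, and that the step multiplies $\mathcal E$ by at most $1-1/(19200N^3)$. Since $\mathcal E$ never increases, there are $O(N^3\log(N/\epsilon))$ fine steps. In particular the algorithm stops, which proves i).

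Each iteration calls PROBE $O(m^2\log\Lambda)$ times and uses $O(N^5\log^2\Lambda)$ queries. This proves iii). $\square$

**Remark 2.** For fixed $\alpha$, the tolerance depends only on $n$, $m$ and $\epsilon$. The choice $\alpha=1/\log_2\kappa$ keeps all queried gains within a constant factor of the initial cost, at a polylogarithmic loss in tolerance. Table I summarizes these choices and Corollary 2 below.

**TABLE I.** Tolerated error and cost of the queried gains

| Setting | Relative error | Bound on $\mathcal J(K')/\mathcal J(K_0)$ |
|---|---|---|
| Chosen states, $\alpha=1$ | $\sqrt\epsilon/\mathrm{poly}(n,m)$ | $2\kappa$ |
| Chosen states, $\alpha=1/\log_2\kappa$ | $\sqrt\epsilon/\mathrm{poly}(n,m,\log\kappa)$ | $4$ |
| Average cost only, $\chi$ as in Corollary 2 | $\sqrt\epsilon/\mathrm{poly}(m,\chi)$ | $2$ |

The proof bounds the cost of each queried gain using only the earlier answers. Hence (3) is needed only for gains satisfying ii). This gives a sufficient rollout length.

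**Corollary 1.** Theorem 1 remains valid if each query returns, with relative error at most $\delta/2$, the cost of a rollout of length $T_\delta\ge2\kappa^3\log(2/\delta)$.

*Proof:* If $\mathcal J(K')\le2\kappa^2$, then $Q\succeq P_{K'}/(2\kappa^3)$. The omitted tail is therefore at most a fraction $(1-1/(2\kappa^3))^{T_\delta}\le\delta/2$ of the cost. $\square$

This length is polynomial in $\kappa$. The polylogarithmic bound in Theorem 1 concerns the number of rollouts, not their total duration.

The choice of initial state is used only to obtain a balanced pair and to evaluate the corresponding $\varphi$. When the value matrices are well-conditioned, it can be dropped.

**Corollary 2.** Let Assumption 1 hold, and suppose that numbers $0<p\le\lambda_{\min}(P^*)$ and $\chi\ge\mathcal J(K_0)/p$ are known. Put $N=m+9\chi$. Suppose that queries return only $\mathcal J(K)$, with relative error at most $c\sqrt\epsilon N^{-8}$. Then Algorithm 2, with line 1 replaced by $S=I/p$, satisfies i) and iii) of Theorem 1. Every queried gain is stabilizing and costs at most $2\mathcal J(K_0)$.

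*Proof:* Note that $\chi\ge n$ and $\varphi(k)=\mathcal J(K[k])/p$. Use $\Phi(P)=\mathrm{Tr}(P)/(2p)$, so that $S=2\nabla\Phi$. Every iterate with $\mathcal J(K)\le\mathcal J(K_0)$ gives a balanced pair. Initially $\mathcal E\le N$, and (21) still gives $\mathcal E\le24N^2\hat\gamma^2$ before a fine step. The rest of the proof is unchanged. $\square$

Because the tolerance does not deteriorate under fast sampling, the theorem extends to continuous time.

**Corollary 3.** Consider $\dot x=Ax+Bu$ with the integral version of (2). Let Assumptions 1 and 2 hold for this problem, with $\|A\|\le\kappa$ and relative error at most $\frac c2\sqrt\epsilon\,(m+18n)^{-8}$. Then a gain that is optimal within a factor $1+3\epsilon$ from every initial state can be found with $\mathrm{poly}(n,m,\log(\kappa/\epsilon))$ queries, all stabilizing.

*Proof:* Take $\alpha=1/2$ in (5), $\theta=\min\{\epsilon,\delta/2\}$ and $\tau=\theta^2/(64\kappa^{10})$. Let $P^c_K$ be the continuous-time value matrix. Let $P_K^\tau$ be the value matrix of the discrete-time problem $(I+\tau A,\tau B,\tau Q,\tau R)$. With $Q_K=Q+K^\top RK$,
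$$A_K^\top P^\tau_K+P^\tau_KA_K+\tau A_K^\top P^\tau_KA_K+Q_K=0,\qquad A_K^\top A_K\preceq2\kappa^3Q_K. \tag{22}$$

If $\mathrm{Tr}P_K^c\le\kappa$, substituting $2P_K^c$ for $P_K^\tau$ makes the left side of the equation negative semidefinite. Then $K$ stabilizes the discrete plant and $P_K^\tau\preceq2P_K^c$. This applies to $K_0$ and to the continuous-time optimal gain. In particular, the discrete problem satisfies Assumption 1 with $\kappa/\tau$.

Conversely, suppose that $K$ stabilizes the discrete plant and $\mathrm{Tr}P^\tau_K\le4\kappa\sqrt{\kappa/\tau}$. Then $\tau A_K^\top P_K^\tau A_K\preceq\theta Q_K$. By (22), $A_K$ is Hurwitz and
$$P_K^c\preceq P_K^\tau\preceq(1+\theta)P_K^c .$$
This covers all gains allowed by Theorem 1 ii), so the measurements satisfy (3) for the discrete problem. It also covers the continuous-time optimal gain. Theorem 1 therefore gives the factor $(1+\epsilon)(1+\theta)\le1+3\epsilon$. $\square$

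Finally, we bound the tolerance of every method. The proof hides the instance by concentration of measure, as was done for convex functions in [13], [19].

**Theorem 2.** Let $m=n$ be even and $0<\epsilon\le2^{-10}$. Consider a possibly randomized method that makes at most $T\ge1$ queries, not necessarily stabilizing. Suppose that it returns $K$ with $\mathcal J(K)\le(1+\epsilon)\mathcal J(K^*)$ with probability at least $3/4$ whenever Assumptions 1 and 2 hold with $\kappa=3n$ and a given error level $\delta$. Then
$$\delta\le32\sqrt\epsilon\,\min\Big\{1,\sqrt{\log(8T)/n}\Big\}.$$

*Proof:* Let $A=B=R=K_0=I$ and $Q=\frac32I+sV$, where $s=16\sqrt\epsilon\le1/2$. Here $V=2\Pi-I$, and $\Pi$ is a uniformly random orthogonal projection of rank $n/2$. Assumption 1 holds, since $\mathcal J(K_0)=5n/2$.

*No gain is successful for both $V$ and $-V$.* The problem decouples in the eigenbasis of $Q$. For a scalar weight $q\in[1,2]$, the optimal value lies in $[1,3]$, and the optimal gain $k\le\sqrt3-1$ satisfies $q=k^2/(1-k)$. Hence $0<dq/dk\le13$. The optimal gains for $V$ and $-V$ are therefore at Frobenius distance at least $2s\sqrt n/13$. Completing the square gives
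$$P_K-P^*\succeq(K-K^*)^\top(I+P^*)(K-K^*).$$
A successful output thus has $\|K-K^*\|_F\le\sqrt{3n\epsilon/2}<s\sqrt n/13$, which proves the claim.

*The errors can hide $V$.* Let the adversary report the cost for $Q=\frac32I$ whenever (3) permits, and the true cost otherwise. Fix the method's random seed, and consider the run in which all answers are those for $Q=\frac32I$. Its queries and output do not depend on $V$. By symmetry, its output is successful with probability at most $1/2$.

Whether a query has finite cost does not depend on $V$. For a query of finite cost in this run, put $Z=\sum_tx_tx_t^\top$. The true cost is at least $\mathrm{Tr}Z$ and differs from the reported one by $s\,\mathrm{Tr}(VZ)$. The answer is admissible if
$$s|\mathrm{Tr}(VZ)|\le\delta\,\mathrm{Tr}Z.$$
This always holds if $\delta\ge s$, so we must have $\delta<s$.

For a unit vector $x$, the variable $x^\top\Pi x$ has the Beta$(n/4,n/4)$ law. Thus $x^\top Vx$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n/2+1}$. Comparison with Gaussian moments gives $\mathbb E\exp(\lambda x^\top Vx)\le\exp(\lambda^2/n)$. By Jensen's inequality, the same bound holds for $\mathrm{Tr}(VZ)/\mathrm{Tr}Z$ when $Z\ne0$. Each answer is therefore inadmissible with probability at most $2\exp(-n\delta^2/(4s^2))$.

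If all answers are admissible, the actual run coincides with this one. Hence
$$\tfrac34\le\tfrac12+2T\exp\big(-n\delta^2/(4s^2)\big),$$
which gives $\delta\le2s\sqrt{\log(8T)/n}$. $\square$

## IV. ILLUSTRATIVE EXAMPLE

We compare the guarantees analytically on a plant with two time scales. For $0<\tau\le0.1$, let
$$A=\begin{bmatrix}0&0\\0&1-\tau\end{bmatrix},\qquad B=Q=R=\begin{bmatrix}1&0\\0&\tau\end{bmatrix},\qquad K_0=0 .$$
If the only nonzero entry of the gain is $K_{22}=k$, then
$$\mathcal J(K)=1+\frac{1+k^2}{(1+k)(2-\tau(1+k))}.$$
The derivative at $k=0$ has modulus at most $1/2$, and the other entries of $\nabla\mathcal J(K_0)$ vanish. The choice $k=0.4$ lowers the cost by at least $0.05$. The gradient-dominance constant of [10] therefore satisfies $\mu\le5$.

If the only nonzero entry is $K_{12}=k$, the cost exceeds $\mathcal J(K_0)$ by $2k^2/(\tau(2-\tau))$. The smoothness constant of [10] thus satisfies $\phi_0\ge2/\tau$.

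With these constants, [10, Theorem 1] allows a gradient perturbation $O(\tau\sqrt\epsilon)$ and a smoothing radius $O(\tau^2\sqrt\epsilon)$. It thus certifies cost errors of size $O(\tau^3\epsilon)$, and it prescribes $\Omega(1/\tau)$ iterations.

Theorem 1 applies with $\kappa=1/\tau$. It certifies errors of size $\Omega(\sqrt\epsilon)$ uniformly in $\tau$, using $O(\log^2(1/\tau)\log(1/(\tau\epsilon)))$ queries. Since $P^*\succeq0.4I$, Corollary 2 gives the same orders from average costs alone, with $p=0.4$ and $\chi=4$.

## V. CONCLUSION

We showed that when initial states can be chosen, and a stabilizing gain and a conditioning bound are known, one relative measurement accuracy suffices for all noise-free LQR problems of a given size with positive definite weights. The method applies only stabilizing gains, and its number of queries is polylogarithmic in the conditioning. The order $\sqrt\epsilon$ of the tolerance is optimal, and a polynomial dependence on the dimension is necessary for methods with polynomially many queries.

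The constants and exponents were not optimized, and we make no claim of practical efficiency. Two questions remain open. The first is the true exponent of the dimension in the tolerance, which lies between $1/2$ and $8$ when $m=n$. The second is whether a tolerance independent of $\kappa$ is possible when all queried gains must stay within a constant factor of the initial cost.
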